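# The Critical Sampling Rate of Geometric Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Kerman and Milenkovic proposed to complete a rank-$r$ matrix by minimizing a geometric metric over candidate column spaces. Their guarantees cover rank one and full sampling. We ask how many entries may be missing before this metric can trap a search. For incoherent matrices sampled at a constant rate, we find the exact critical rate. Below it, there are many spurious local minimizers, enclosed by barriers of the same order as the metric itself. Above it, every subspace is joined to the true one by a path with negligible ascent. The critical rate is zero for $r\le2$ and positive for $r\ge3$. For Gaussian factors it is about $0.811$ in rank three and about $1-0.466/r$ for large $r$. For arbitrary sampling patterns and well-spread columns, we exclude all spurious local minimizers when each row misses at most a fraction of order $1/r^2$ of its entries. This order is optimal, and the column space need not be incoherent.

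## I. Introduction

A matrix of small rank is often determined by a small part of its entries. Under incoherence conditions, it can be recovered from a vanishing fraction of randomly chosen entries by convex programming [2], or by local search from a spectral estimate [3]. For factorized least squares with a penalty on large rows, more is known: at vanishing sampling rates, every local minimizer is global [4]–[6]. Specially designed sampling patterns can destroy this property [7].

Dai, Kerman and Milenkovic [1] introduced a different objective, which has no penalty term. Their *geometric metric* $f_G$ charges each column the squared sine of the smallest angle between a candidate subspace and the span of the column's possible completions. For rank one and for full sampling, they showed that almost every starting point has a descending path to a global minimizer. They left the other cases open. The metric has since been used for high-rank completion, with a guarantee of convergence to critical points [8]. We know of no published description of its local minimizers when the rank exceeds one and entries are missing.

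In rank one, the guarantee of [1] allows any number of missing entries. In higher rank, it allows none. We ask what fraction the metric can really tolerate. Our answer has three parts.

1. For random sampling at a constant rate $p$, we determine a critical rate $p_*$. Deep spurious local minimizers exist if and only if $p<p_*$. Depth is understood as in simulated annealing [9]. A related asymptotic notion was used for neural networks in [10].

2. We compute $p_*$ from the distribution of the column directions. It vanishes in ranks one and two. In rank three, a product of Gaussian factors with 80% of its entries revealed still has at least $\binom m2$ deep spurious local minimizers, where $m$ is the number of rows.

3. For arbitrary patterns, we give a deterministic condition under which the true column space is the only local minimizer. It allows a positive fraction of missing entries in every rank. For well-spread columns, this fraction is optimal up to an absolute constant.

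The main tool is a concavity property of the metric in the squared norm of a single row of the candidate basis. It reduces the search over all subspaces to subspaces spanned by coordinate vectors and true directions.

Section II fixes the notation. Section III introduces a limiting metric and explains how traps arise. Section IV contains the main theorems, and Section V concludes. The longer proofs are in the Appendix.

## II. Geometric Matrix Completion and Preliminaries

### A. The Geometric Metric

Let $X\in\mathbb R^{m\times n}$ have rank $r$ and nonzero columns $x_1,\dots,x_n$. We use the same letter for a subspace and for a matrix whose columns are an orthonormal basis of it. The column space of $X$ is $U_X$. Unmarked matrix norms are spectral norms.

Let $D_i$ be the diagonal projection onto the observed entries of column $i$. Let $Q_i$ be the orthogonal projection onto $\operatorname{span}(x_i)+\ker D_i$, and put $P_i=I-Q_i$. If $D_ix_i\ne0$, then
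$$P_i=D_i-\frac{D_ix_ix_i^TD_i}{\|D_ix_i\|^2}.$$
If $D_ix_i=0$, we follow [1] and set $P_i=0$ instead. The geometric metric of an $r$-dimensional subspace $U$ is
$$f_G(U)=\sum_{i=1}^n\lambda_{\min}(U^TP_iU).$$
It takes values in $[0,n]$ and vanishes at $U_X$. It is unchanged by rescaling columns, so we assume that $x_i=U_Xw_i$ with $\|w_i\|=1$.

A local minimizer is *spurious* if its value is positive. The *depth* of $U$ is the infimum, over continuous paths $U(t)$ from $U$ to $U_X$, of $\max_t f_G(U(t))-f_G(U)$.

### B. Grassmann Manifolds

We write $\operatorname{dist}(U,V)$ for the geodesic distance between subspaces of equal dimension. This is the Euclidean norm of their vector of principal angles. Bases can be chosen with $\|U-V\|\le\operatorname{dist}(U,V)$, so $f_G/n$ is $2$-Lipschitz.

Call a $k$-dimensional subspace *dominant* for a symmetric matrix $H$ if it is spanned by eigenvectors for the $k$ largest eigenvalues. These are exactly the maximizers of $\operatorname{tr}(U^THU)$. The following fact is classical.

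**Lemma 1.** Let $V$ be dominant for $H$. Along a shortest geodesic from any subspace to $V$, the function $\operatorname{tr}(U^THU)$ is nondecreasing. Every local maximizer of this function is dominant.

*Proof.* Traversed from $V$, the geodesic has basis $\cos(t\theta_j)v_j+\sin(t\theta_j)y_j$, where $v_j\in V$, $y_j\perp V$ and $\theta_j\in[0,\pi/2]$ [1, Lemma 1]. The trace equals
$$\operatorname{tr}(V^THV)-\sum_{j:\,\theta_j>0}\sin^2(t\theta_j)\,(v_j^THv_j-y_j^THy_j).$$
Each bracket is nonnegative. Some bracket is positive unless the endpoint is also a maximizer. ∎

### C. Random Sampling

Except in Section IV-B and Appendix D, the rank $r$ and the rate $p\in(0,1)$ are fixed. Entries are observed independently with probability $p$. We put
$$q=1-p,\qquad c=q/p.$$
We consider any sequence of matrices satisfying the following assumptions. "With high probability" means with probability tending to one.

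***Assumption I:*** $m,n\to\infty$, $\log m=o(n)$, and $\mu:=\max_k\|U_X^Te_k\|^2\to0$.

***Assumption II:*** The empirical distribution of $w_1,\dots,w_n$ converges weakly to a distribution $\nu$ that gives zero mass to every proper subspace of $\mathbb R^r$.

Throughout, $w$ has law $\nu$ and $\Sigma=\mathbb E\,ww^T\succ0$. Products of independent $m\times r$ and $r\times n$ standard Gaussian matrices, with $\log m=o(n)$, satisfy both assumptions in probability, with $\nu$ uniform on the sphere.

## III. From the Geometric Metric to a Limiting Metric

### A. The Limiting Metric

Sampling averages out over the small rows of a candidate basis, but not over its large rows. We therefore keep the large rows as separate coordinates. For a finite set $K$ and an integer $d\ge0$, let
$$\mathcal H=\mathbb R^K\oplus\mathbb R^r\oplus\mathbb R^d,\qquad P=D_K\oplus p(I-ww^T)\oplus pI.$$
Here $D_K=\operatorname{diag}(\delta_k)$, and the $\delta_k$ are Bernoulli($p$) variables, independent of each other and of $w$. The summand $\mathbb R^r$ represents the true column space. Vectors and matrices on a summand are extended by zero.

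For an $r$-dimensional subspace $U\subset\mathcal H$, define
$$\Phi(U)=\mathbb E\,\lambda_{\min}(U^TPU).$$

**Lemma 2.** For every $\epsilon>0$, the following holds with high probability. For every $r$-dimensional $U_0\subset\mathbb R^m$ and every set $S$ of at most $r$ rows, there are a set of rows $K\supset S$, an integer $d\le r$ and a linear isometry $J:\mathcal H\to\mathbb R^m$ such that:

1. $Jv=U_Xv$ for $v\in\mathbb R^r$, and $\|Je_k-e_k\|\le\epsilon$ for $k\in K$;
2. $\operatorname{dist}(U_0,J\hat U_0)\le\epsilon$ for some $\hat U_0\subset\mathcal H$;
3. $|f_G(JU)/n-\Phi(U)|\le\epsilon$ for every $r$-dimensional $U\subset\mathcal H$.

The proof is in Appendix A.

### B. Concavity in a Row

**Lemma 3.** Let $k\in K$. Suppose that $e_k$, a unit vector $y$ and an $(r-1)$-dimensional subspace $W$ are mutually orthogonal. Put
$$U(\tau)=\big[\,W,\ \sqrt{1-\tau}\,e_k+\sqrt\tau\,y\,\big].$$
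Then $\Phi(U(\tau))$ is concave on $[0,1]$.

*Proof.* Fix $P$. The matrix $P-\delta_kI$ annihilates $e_k$. It is positive semidefinite if $\delta_k=0$ and negative semidefinite if $\delta_k=1$. Hence
$$U(\tau)^TPU(\tau)=\delta_kI\pm L_\tau GL_\tau,\qquad L_\tau=\operatorname{diag}(1,\dots,1,\sqrt\tau),$$
where the sign and the matrix $G\succeq0$ do not depend on $\tau$. This matrix has the same eigenvalues as $\delta_kI\pm G^{1/2}L_\tau^2G^{1/2}$, which is affine in $\tau$. The least eigenvalue is a concave function of a symmetric matrix. Taking expectations finishes the proof. ∎

### C. Why Coordinate Vectors Trap the Search

Let $S\subset K$ have size $s<r$, and let $E_S$ have columns $e_k$, $k\in S$. If $U'\perp E_S$ has dimension $r-s$, then
$$\Phi([E_S,U'])=p^s\,\mathbb E\,\lambda_{\min}(U'^TPU').\tag{1}$$
Indeed, the least eigenvalue is zero unless every row of $S$ is observed. If moreover $U'\subset\mathbb R^r\oplus\mathbb R^d$, then
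$$\Phi([E_S,U'])=p^{s+1}\big(1-\operatorname{tr}(U'^T\Sigma U')\big).\tag{2}$$

*Example 1:* Let $r=3$, let $\nu$ be uniform, and let $v,z\in\mathbb R^3$ be orthonormal. By (2),
$$\Phi([e_1,e_2,v])=2p^3/3,\qquad \Phi([z,e_2,v])=p^2/3.$$
For $p<1/2$, replacing a coordinate vector by a true direction increases the metric.

A barrier can persist even when such a replacement ends at a lower value. To detect it, we compute the initial slope. Let $V\subset\mathbb R^r$ have dimension $r-s$, where $1\le s\le r-1$. Put $\beta=\|V^Tw\|^2$ and $w_\perp=w-VV^Tw$. By Assumption II, $0<\beta<1$ almost surely. Define
$$M_V=\mathbb E\left[\left(\frac1{1-\beta}+\frac{\beta}{c(c+\beta)}\right)w_\perp w_\perp^T\right].\tag{3}$$

**Lemma 4.** Fix $V$. Let $U'\perp E_S$ have dimension $r-s$, and let $Z$ have $s$ columns, all orthogonal to $E_S$ and $U'$. As $\|Z\|+\operatorname{dist}(U',V)\to0$,
$$\Phi(\operatorname{span}[E_S+Z,U'])-\Phi([E_S,U'])\ \ge\ p^sq\operatorname{tr}\big(Z^T(I-M_V)Z\big)-o(\|Z\|^2),$$
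uniformly in $K$ and $d$. If $Z$ has only one nonzero column, then equality holds up to $o(\|Z\|^2)$.

The proof is in Appendix B.

## IV. Performance Guarantees

The norm $\|M_V\|$ is continuous in $(p,V)$. It is strictly increasing in $p$ and tends to infinity as $p\to1$. As $p\to0$, the matrix $M_V$ tends to a positive semidefinite matrix of trace one and rank $s$.

Thus $\|M_V\|>1$ for all $p$ when $s=1$. When $s\ge2$, there is a unique $p_V\in(0,1)$ at which $\|M_V\|=1$, and it is continuous in $V$.

Let $\mathcal V_s$ be the compact set of $(r-s)$-dimensional dominant subspaces of $\Sigma$. Define
$$p_*=\max_{2\le s\le r-1}\ \min_{V\in\mathcal V_s}p_V\quad(r\ge3),\qquad\qquad p_*=0\quad(r\le2).$$

**Theorem 1** *(Random Sampling).* Suppose that Assumptions I and II hold.

1. Let $p\ge p_*$ and $\epsilon>0$. With high probability, every $r$-dimensional subspace is joined to $U_X$ by a continuous path satisfying
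$$f_G(U(t'))\le f_G(U(t))+\epsilon n\qquad\text{for all }t\le t'.$$
In particular, every local minimizer has depth at most $\epsilon n$.

2. Let $p<p_*$, and choose $s\in\{2,\dots,r-1\}$ with $p<\min_{V\in\mathcal V_s}p_V$. There is $h=h(p,\nu)>0$ such that, with high probability, $f_G$ has at least $\binom ms$ local minimizers whose values and depths are all at least $hn$.

**Corollary 1** *(Gaussian Factors).* Let $\nu$ be uniform and $r\ge3$. Then $p_*=1/(1+c_r)$, where $c_r$ is the unique positive root of
$$(r-2)\,c=\mathbb E\,\frac{\xi^2(1-\xi^2)}{c+\xi^2}\tag{4}$$
and $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^r$. For every $p<p_*$, part 2 of Theorem 1 holds with $s=r-1$. As $r\to\infty$, the quantity $r(1-p_*)$ tends to the positive root $\gamma\approx0.466$ of
$$\gamma=\mathbb E\,\frac{g^2}{\gamma+g^2},\qquad g\sim N(0,1).$$

*Proof.* By symmetry, $M_V$ is scalar on $V^\perp$. Taking traces gives
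$$\|M_V\|=\frac1s+\frac1{sc}\,\mathbb E\,\frac{\beta(1-\beta)}{c+\beta}=\frac1s+\frac1{rc}\,\mathbb E\,\frac{\beta'}{c+\beta'},\tag{5}$$
where $\beta'\sim\operatorname{Beta}\big(\frac{r-s}2,\frac s2+1\big)$. This variable decreases stochastically with $s$. Hence $p_V$ is largest for $s=r-1$, and then $\|M_V\|=1$ is equation (4).

For the limit, substitute $c=\gamma/r$. The two sides of (4) are monotone in opposite directions, and $\sqrt r\,\xi$ converges in law to $g$. ∎

For $r=3$, equation (4) reads $\sqrt c\,(1+c)\arctan(1/\sqrt c)=2/3$, which gives $p_*\approx0.811$. For $r=4$, one finds $p_*\approx0.872$.

**Remark 1.** For $r\ge3$, no rate below one suffices for all condition numbers. Let $w$ be the direction of $(g_1,\dots,g_{r-2},tg_{r-1},tg_r)$, with independent standard Gaussian $g_j$. For small $t$, the set $\mathcal V_2$ is a single subspace, and the first equality in (5) still holds. As $t\to0$, we have $\beta\to1$ and $\|M_V\|\to1/2$ for each $p$. Hence $p_*\to1$.

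### A. Proof of Theorem 1

*Part 1.* We first construct, from any $U\subset\mathcal H$, a path to $\mathbb R^r$ along which $\Phi$ is nonincreasing.

1. Take the indices $k\in K$ in turn. If $e_k$ is neither in $U$ nor orthogonal to it, then $U=U(\tau_0)$ as in Lemma 3, with $W=U\cap e_k^\perp$ and $0<\tau_0<1$. From an interior point, a concave function is nonincreasing toward at least one endpoint. Move to that endpoint. The move preserves the relations $e_l\in U$ and $e_l\perp U$ for $l\ne k$. At the end, $U=[E_S,U']$ with $U'\subset\mathbb R^r\oplus\mathbb R^d$. Put $s=|S|$.

2. If $s=r$, replace one $e_k$ by $\sqrt{1-\tau}\,e_k+\sqrt\tau\,z$, for a unit $z\in\mathbb R^r$. By (1), applied to $S\setminus\{k\}$, the value is $p^r(1-\tau z^T\Sigma z)$. This decreases, and at $\tau=1$ we have $s=r-1$.

3. If $s<r$, use (2) and Lemma 1 to move $U'$ to any chosen $V\in\mathcal V_s$. If $s=0$, then $V=\mathbb R^r$ and the path is complete. Otherwise choose $V$ with $\|M_V\|\ge1$. This is possible because $p\ge p_*$.

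4. Let $z\in\mathbb R^r\cap V^\perp$ be a top unit eigenvector of $M_V$. Replace one $e_k$, $k\in S$, by $\sqrt{1-\tau}\,e_k+\sqrt\tau\,z$. By Lemma 4, the derivative of $\Phi$ at $\tau=0$ is $p^sq(1-\|M_V\|)\le0$. By Lemma 3, $\Phi$ is nonincreasing on all of $[0,1]$. This move lowers $s$ by one. Return to Step 3.

Now take any $U_0\subset\mathbb R^m$ and apply Lemma 2 with $\epsilon/4$. Follow a shortest geodesic from $U_0$ to $J\hat U_0$, and then the image under $J$ of the path just constructed. It ends at $U_X$. On each of the two pieces, $f_G/n$ rises by at most $\epsilon/2$ between any two times. This proves part 1.

*Part 2.* Let $\hat{\mathcal M}_S=\{[E_S,V]:V\in\mathcal V_s\}$. By (2), $\Phi$ has a constant value $\phi_s>0$ on this set. The following lemma is proved in Appendix C.

**Lemma 5.** Suppose that $\|M_V\|<1$ for all $V\in\mathcal V_s$. For every sufficiently small $\rho>0$, there is $h_0>0$ such that
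$$\Phi(U)\ge\phi_s+h_0\qquad\text{whenever}\qquad \rho/2\le\operatorname{dist}(U,\hat{\mathcal M}_S)\le2\rho .$$
The range of $\rho$ and the value of $h_0$ do not depend on $K$ or $d$.

Fix such a $\rho<\phi_s/4$. For each set $S$ of $s$ rows, let $\mathcal M_S$ consist of the subspaces $\operatorname{span}[E_S,U_XV]\subset\mathbb R^m$ with $V\in\mathcal V_s$. They have dimension $r$ once $\mu$ is small.

In Lemma 2, the sets $\mathcal M_S$ and $J\hat{\mathcal M}_S$ are within Hausdorff distance $O(\epsilon)$. Take $\epsilon$ small in terms of $\rho$, $h_0$ and $\phi_s$. With high probability, for all $S$ simultaneously, Lemmas 2 and 5 give
$$|f_G/n-\phi_s|\le\tfrac14\min(h_0,\phi_s)\quad\text{on }\mathcal M_S,$$
$$f_G/n\ge\phi_s+\tfrac34h_0\quad\text{at distance }\rho\text{ from }\mathcal M_S.$$
The minimum of $f_G$ on the closed $\rho$-neighborhood of $\mathcal M_S$ is therefore attained in its interior. This gives a local minimizer. By the Lipschitz bound, its value is at least $\phi_sn/4$.

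If $k\in S\setminus S'$, then $e_k$ lies in every member of $\mathcal M_S$ and is asymptotically orthogonal to every member of $\mathcal M_{S'}$. Each $e_k$ is also asymptotically orthogonal to $U_X$. Hence the $\binom ms$ neighborhoods are disjoint and exclude $U_X$. A path from one of these minimizers to $U_X$ must leave its neighborhood, so the depth is at least $h_0n/2$. ∎

### B. Arbitrary Sampling Patterns

We now drop Assumptions I and II and the randomness of the pattern. Columns with $D_ix_i=0$ do not affect $f_G$, and we assume that there are none. Let $\eta$ be the largest fraction of missing entries in any row. Measure the spread of the columns by
$$\sigma=\min_{|I|\ge n/2}\lambda_{\min}\Big(\frac1n\sum_{i\in I}w_iw_i^T\Big).$$

**Theorem 2** *(Arbitrary Sampling).*

1. If $\eta<\sigma/(50r)$, then $U_X$ is the only local minimizer of $f_G$.

2. Let $X_0$ be any rank-$r$ matrix with $n_0$ unit columns, and put $\lambda=\|X_0\|^2/n_0$. Let $N$ be an integer with $r<N<r/\lambda$. Place $N$ copies of $X_0$ side by side, append $N$ zero rows, and hide the $k$th new row in the $k$th copy. Then $\eta=1/N$, and $f_G$ has a spurious local minimizer, not necessarily strict.

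The proof is in Appendix D.

**Remark 2.** Let $r\ge2$, and suppose that the $w_i$ become uniformly distributed on the sphere. Since $\Pr(|\xi|\le t)\le\sqrt r\,t$, we have
$$\liminf\sigma\ge\int_0^{1/2}\frac{u^2}{r}\,du=\frac1{24r},\qquad \lambda\to\frac1r.$$
Thus, with enough columns, every pattern with $\eta\le1/(1250r^2)$ is free of spurious local minimizers, whatever the column space. The same statement fails at $\eta=1/(r^2-1)$.

## V. Conclusion

We determined the constant sampling rates at which the geometric metric has deep spurious local minimizers. There are no such rates in ranks one and two. From rank three on, subspaces close to containing two or more coordinate vectors trap the search below an explicit critical rate. For uniformly spread columns, the critical missing fraction is about $0.466/r$. The fraction that excludes all spurious local minimizers, for all patterns and column spaces, has order $1/r^2$.

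Theorem 1 does not exclude local minimizers of depth $o(n)$ above the critical rate. It also does not estimate how often a randomly initialized search enters a trap below that rate.

## Appendix

### A. Proof of Lemma 2

*Averaging over columns.* Let $D$ be an $m\times m$ diagonal matrix with independent Bernoulli($p$) entries, independent of $w$. Put
$$F(U)=\mathbb E\,\lambda_{\min}\big(U^T(D-p\,U_Xww^TU_X^T)U\big).$$
We claim that $\sup_U|f_G(U)/n-F(U)|\to0$ in probability.

We use two known inequalities, in which all $\varepsilon$'s are independent uniform signs. If $\psi$ is $1$-Lipschitz on a Euclidean space and the $y_i(U)$ are vectors in that space, then [11]
$$\mathbb E\sup_U\sum_i\varepsilon_i\psi(y_i(U))\le\sqrt2\ \mathbb E\sup_U\sum_{i,j}\varepsilon_{ij}\,y_{ij}(U).$$
If $P_1,\dots,P_n$ are fixed symmetric $m\times m$ matrices of norm at most one, then $\mathbb E\|\sum_i\varepsilon_iP_i\|\le\sqrt{2n\log(2m)}$ [12, Theorem 4.1.1].

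Extend the formula for $f_G$ to all $m\times r$ matrices with $\|U\|\le1$. This class contains zero, so the two-sided supremum below is at most the sum of the one-sided ones. Symmetrization and the two inequalities, with $y_i(U)=U^TP_iU$, give
$$\mathbb E\sup_U|f_G-\mathbb Ef_G|\le4\sqrt2\,r^2\,\mathbb E\Big\|\sum_i\varepsilon_iP_i\Big\|\le8r^2\sqrt{n\log(2m)}=o(n).$$

For orthonormal $U$ and a unit vector $x\in U_X$, independence gives
$$\mathbb E\|U^T(D-pI)x\|^2\le r\mu,\qquad \mathbb E(\|Dx\|^2-p)^2\le\mu.$$
Hence the bounded random matrix $U^TP_iU-U^T(D_i-px_ix_i^T)U$ has expected norm $o(1)$, uniformly in $U$ and $i$. Finally, $\mathbb E_D\lambda_{\min}(U^T(D-pxx^T)U)$ is $2$-Lipschitz in $x$. Weak convergence on the sphere is uniform over such functions. This proves the claim.

*Separating the large rows.* It remains to prove the lemma with $F$ in place of $f_G/n$. Fix a small $t>0$. Below, $o(1)$ refers to $\mu\to0$ with $t$ fixed, uniformly in $U_0$ and $S$. We use a determinant potential of the kind familiar from linear bandits [13].

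Let $Y=(I-U_XU_X^T)U_0$ have rows $y_k^T$, and put $G_K=t^2I+\sum_{k\notin K}y_ky_k^T$. Start with $K=S$. While some $k\notin K$ has $y_k^TG_K^{-1}y_k>t^2$, add it to $K$. Each addition multiplies $\det G_K$ by less than $1-t^2$, and $t^{2r}\le\det G_K\le2^r$. So the final $|K|$ is bounded in terms of $r$ and $t$.

Let $Y'$ be $Y$ with the rows in $K$ set to zero. Let $L\in\mathbb R^{m\times d}$ contain its left singular vectors with singular values at least $t$. The rows of $L$ vanish on $K$. Elsewhere their squared norms are at most $2y_k^TG_K^{-1}y_k\le2t^2$. Since $U_X^TY=0$,
$$\|U_X^TE_K\|\le\sqrt{|K|\mu},\qquad \|U_X^TL\|\le\|U_X^TY'\|/t\le\sqrt{|K|\mu}/t.$$
Thus $[E_K,U_X,L]$ has Gram matrix $I+o(1)$. Orthonormalizing it, beginning with $U_X$, gives an isometry $J=[E_K,U_X,L]+o(1)$ with property 1. Every unit vector of $U_0$ is within $t$ of the range of $J$. This gives property 2 for small $t$.

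Let $U\subset\mathcal H$ have row blocks $R,A,C$. Let $T$ be $U_XA+LC$ with the rows in $K$ set to zero. Then
$$JU=E_KR+T+o(1),\qquad T^TT=A^TA+C^TC+o(1),\qquad (JU)^TU_X=A^T.$$
The rows $T_k$ have norm at most $2t$ once $\mu$ is small, so
$$\mathbb E\|T^T(D-pI)T\|_F^2=pq\sum_k\|T_k\|^4\le rt^2+o(1).$$
The matrices $E_KR$ and $T$ have disjoint row supports. It follows that $|F(JU)-\Phi(U)|\le\sqrt r\,t+o(1)$, which gives property 3. ∎

### B. Proof of Lemma 4

Fix $P$, and let $\Delta$ be the change in the least eigenvalue between the two subspaces. Write $z_k$, $k\in S$, for the columns of $Z$. Since $Z\perp U'$, we have $V^TZ=o(\|Z\|)$.

In every case below, $|\Delta|\le\|Z\|^2$, and the stated leading terms are $O(\|Z\|^2)$ uniformly in $w$. By Assumption II, it therefore suffices to prove the expansions uniformly on $\beta_0\le\beta\le1-\beta_0$, for each $\beta_0>0$. The error terms depend only on norms and spectral gaps, and hence not on $K$ or $d$.

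*Case 1: at least two rows of $S$ are hidden.* Whenever $\delta_k=0$ for some $k\in S$, the initial eigenvalue is zero. The test vector $e_k+z_k$ then gives
$$0\le\Delta\le\|z_k\|^2.$$
If two rows are hidden and $Z$ has only one nonzero column, this forces $\Delta=0$.

*Case 2: row $k$ is the only hidden row of $S$.* The bound of Case 1 still applies. The matrix $T=[E_S+Z,U']$ has Gram matrix $I+O(\|Z\|^2)$, so
$$\Delta=\lambda_{\min}(T^TPT)+O(\|Z\|^4).$$
The $(k,k)$ entry of $T^TPT$ is $z_k^TPz_k$. The other entries of row $k$ are $O(\|Z\|^2)$ in the positions $S\setminus\{k\}$, and $z_k^TPV+o(\|Z\|)$ in the remaining positions. Deleting row and column $k$ leaves $I_{s-1}\oplus V^TPV+o(1)$, whose least eigenvalue is at least $p\beta_0-o(1)$.

Taking the Schur complement gives
$$\Delta=z_k^TPz_k-z_k^TPV(V^TPV)^{-1}V^TPz_k+o(\|Z\|^2).$$
Here $V^TPz_k=-p\langle w_\perp,z_k\rangle V^Tw+o(\|Z\|)$. Also, $V^Tw$ is an eigenvector of $V^TPV$ with eigenvalue $p(1-\beta)$. The subtracted term is therefore $\frac{p\beta}{1-\beta}\langle w_\perp,z_k\rangle^2+o(\|Z\|^2)$. Averaging over the $\delta_l$ with $l\notin S$ gives
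$$p\|z_k\|^2-\frac p{1-\beta}\langle w_\perp,z_k\rangle^2+o(\|Z\|^2).\tag{6}$$

*Case 3: all rows of $S$ are observed.* Put $Q=I-P\succeq0$, so that $QE_S=0$. One minus the least eigenvalue is the largest eigenvalue of
$$Q^{1/2}U'U'^TQ^{1/2}+Q^{1/2}Z(I+Z^TZ)^{-1}Z^TQ^{1/2}.$$
In particular, $-\|Z\|^2\le\Delta\le0$.

When $U'=V$, the first summand has top eigenvalue $q+p\beta$, with a gap of at least $p\beta$. Its top unit eigenvector is $Q^{1/2}v/\sqrt{q+p\beta}$, where $v=VV^Tw/\sqrt\beta$. Since $Qv=qv+p\sqrt\beta\,w$, first-order perturbation gives
$$\Delta=-\frac{p^2\beta}{q+p\beta}\|Z^Tw_\perp\|^2+o(\|Z\|^2).\tag{7}$$

Case 2 has probability $p^{s-1}q$ for each $k$, and Case 3 has probability $p^s$. Combine (6) and (7), using
$$\frac{p^2\beta}{q+p\beta}=\frac{q\beta}{c(c+\beta)}.$$
Together with Case 1, this proves both assertions. ∎

### C. Proof of Lemma 5

Let $\operatorname{dist}(U,\hat{\mathcal M}_S)\le2\rho$, with $\rho$ small. The projection of $U$ to $\mathbb R^S$ is onto. Its kernel $U'$ has dimension $r-s$, and the orthogonal complement of $U'$ in $U$ is a graph over $\mathbb R^S$. Hence $U=\operatorname{span}[E_S+Z,U']$ as in Lemma 4, with $\|Z\|$ and $\operatorname{dist}(U',\mathcal V_s)$ both $O(\rho)$.

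By Lemma 4 and a finite cover of $\mathcal V_s$, there is a constant $\kappa>0$ such that, for small $\rho$,
$$\Phi(U)\ge\Phi([E_S,U'])+\kappa\|Z\|_F^2.$$

Let $U'$ have row blocks $R,A,C$. Then
$$U'^TPU'=p(I-A^Tww^TA)+R^T(D_K-pI)R.$$
The last term has mean zero and norm at most $\|R\|^2$, and it is independent of $w$. Its first-order effect on the least eigenvalue therefore has mean zero. The remainder is $O(\|R\|^4/\beta_0)$ when $\|A^Tw\|^2\ge\beta_0$, and it is always at most $2\|R\|^2$. By Assumption II and compactness of $\mathcal V_s$, its expectation is $o(\|R\|^2)$ as $\rho\to0$. Now (1) gives
$$\Phi([E_S,U'])=\phi_s+p^{s+1}\Gamma(A)+o(\|R\|^2),\qquad \Gamma(A)=\sum_{j\le r-s}\lambda_j(\Sigma)-\operatorname{tr}(A^T\Sigma A),$$
with eigenvalues in decreasing order.

Let $a_j\le1$ be the singular values of $A$, also in decreasing order. Von Neumann's trace inequality gives
$$\Gamma(A)\ge\sum_j\lambda_j(\Sigma)(1-a_j^2)\ge\lambda_r(\Sigma)\|R\|_F^2.$$
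For small $\rho$, we conclude that
$$\Phi(U)\ge\phi_s+\tfrac12p^{s+1}\Gamma(A)+\kappa\|Z\|_F^2.$$

If $\operatorname{dist}(U,\hat{\mathcal M}_S)\ge\rho/2$, then $\|Z\|_F\ge\rho/4$ or $\operatorname{dist}(U',\mathcal V_s)\ge\rho/4$. The first alternative gives the lemma at once. For the second, note that $\Gamma(A)$ and $\operatorname{dist}(U',\mathcal V_s)$ are continuous functions of $A$ alone, on the compact set $\|A\|\le1$. Moreover, $\Gamma$ vanishes only where the distance does. So $\Gamma(A)$ is bounded below by a positive constant independent of $K$ and $d$. ∎

### D. Proof of Theorem 2

*Part 1.* Let $U$ be a local minimizer. Put
$$g_i=\lambda_{\max}(U^TQ_iU),\qquad a_i=\|U^Tx_i\|^2.$$
Choose a unit top eigenvector $v_i$ of $U^TQ_iU$, and let $u_i=Uv_i$. Set $b_i=Q_iu_i/\sqrt{g_i}$ if $g_i>0$, and $b_i=x_i$ otherwise. Then $b_i$ is a unit vector in the range of $Q_i$, and $\|U^Tb_i\|^2=g_i$.

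Let $\bar D_i=I-D_i$, so that $\frac1n\sum_i\bar D_i\preceq\eta I$. Let $\epsilon_i$ be the maximum of $\|\bar D_iy\|^2$ over unit vectors $y$ in the sum of the subspaces $U$ and $U_X$. Taking traces on this sum gives
$$\frac1n\sum_i\epsilon_i\le2r\eta.$$

The matrix $R_i=Q_i-x_ix_i^T$ is an orthogonal projection. For such a unit vector $y$, put $y'=y-\langle y,x_i\rangle x_i$. Then
$$\|y'\|^2-\|R_iy\|^2=\min_t\|D_i(y'-tx_i)\|^2\ge(1-\epsilon_i)\|y'\|^2.$$
Consequently,
$$\|R_iy\|^2\le\epsilon_i,\qquad a_i\le g_i\le a_i+\epsilon_i.\tag{8}$$

*Step 1: $\alpha:=\|U^TU_X\|_F^2>12/25$.* We may assume that $\alpha<1$. Let $z\perp U$ be a unit vector. Add $tz$ to the $j$th column of $U$, and use $u_i+tv_{ij}z$ as a test vector for column $i$. Local minimality shows that
$$\sum_i\frac{\|Q_i(u_i+tv_{ij}z)\|^2}{1+t^2v_{ij}^2}$$
has a local maximum at $t=0$. Its coefficient of $t^2$ is $\sum_iv_{ij}^2(\|Q_iz\|^2-g_i)$. Summing over $j$ gives
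$$\sum_i\|Q_iz\|^2\le\sum_ig_i.$$

Let $\lambda\ge\sigma$ be the top eigenvalue of $\frac1n\sum_ix_ix_i^T$. Take $z$ to be the normalized projection onto $U^\perp$ of a top unit eigenvector. Its squared inner product with that eigenvector is at least $1-\alpha$. Using $Q_i\succeq x_ix_i^T$ and (8), we obtain
$$\lambda(1-\alpha)\le\lambda\alpha+2r\eta<\lambda(\alpha+1/25).$$
This proves the claim.

*Step 2: $H=\frac1n\sum_ib_ib_i^T$ satisfies $\lambda_r(H)>16r\eta$.* Let $I=\{i:a_i>2\epsilon_i\}$. If its complement had at least $n/2$ elements, then
$$\sigma\alpha\le\frac1n\sum_{i\notin I}a_i\le4r\eta<\frac{2\sigma}{25},$$
contrary to Step 1. So $|I|>n/2$.

For $i\in I$, (8) gives $\|R_ib_i\|^2=\|R_iu_i\|^2/g_i\le1/2$, and hence $\langle b_i,x_i\rangle^2\ge1/2$. For a unit vector $y\in U_X$, it follows that
$$|\langle x_i,y\rangle|\le\sqrt2\,|\langle b_i,y\rangle|+\sqrt{\epsilon_i}.$$
The triangle inequality in $\ell_2(I)$ now gives
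$$(y^THy)^{1/2}\ge\sqrt{\sigma/2}-\sqrt{r\eta}>4\sqrt{r\eta}.$$
Since $U_X$ has dimension $r$, the claim follows.

*Step 3: $U=U_X$.* Every $r$-dimensional $W$ satisfies $1-f_G(W)/n\ge\operatorname{tr}(W^THW)$, with equality at $U$. So $U$ is a local maximizer of the trace. By Lemma 1 it is dominant, and $H\succeq\lambda_r(H)UU^T$. With $\Pi=I-U_XU_X^T$ and $\theta=\|\Pi U\|$, we get
$$\lambda_r(H)\,\theta^2\le\|\Pi H\Pi\|.\tag{9}$$

The vector $b_i$ is at least as close to $U$ as $x_i$ is, and $x_i$ is within $\theta$ of $U$. Hence $\|\Pi b_i\|\le2\theta$.

Since $\frac1n\sum_i\|\bar D_iU_X\|_F^2\le r\eta$, at most $2r\eta n$ columns have $\|\bar D_iU_X\|^2>1/2$. They contribute at most $8r\eta\theta^2$ to the right side of (9).

For any other column, write $b_i=t_ix_i+h_i$ with $\bar D_ih_i=h_i$. Then
$$\tfrac12\|h_i\|^2\le\|\Pi h_i\|^2=\|\Pi b_i\|^2\le4\theta^2,$$
so $h_ih_i^T\preceq8\theta^2\bar D_i$. These columns contribute at most $8\eta\theta^2$.

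Thus $\lambda_r(H)\theta^2\le16r\eta\theta^2$. By Step 2, $\theta=0$.

*Part 2.* Choose an orthonormal $U_0$ supported on the $N$ new rows, with each of these rows of squared norm $r/N$. Such a matrix exists by the Schur–Horn theorem. It satisfies $f_G(U_0)/n=1-r/N>0$.

For $U$ near $U_0$, let $\ell_k^T$ be its new rows. Put $t=r-\sum_k\|\ell_k\|^2\ge0$ and $y_i=U^Tx_i$, for $i\le n_0$. Then $\|y_i\|^2\le t$, and the average of $\|y_i\|^2$ is at most $\lambda t$.

For column $i$ of copy $k$, the projection $Q$ is $e_ke_k^T+x_ix_i^T$. The characteristic equation of a $2\times2$ Gram matrix gives
$$\lambda_{\max}(U^TQU)\le\|\ell_k\|^2+\frac{\langle\ell_k,y_i\rangle^2}{\|\ell_k\|^2-\|y_i\|^2}.$$
The denominators tend to $r/N$ as $U\to U_0$, and $\sum_k\langle\ell_k,y_i\rangle^2\le\|y_i\|^2$. Averaging over $i$ and $k$ yields
$$1-\frac{f_G(U)}n\le\frac rN-t\Big(\frac1N-\frac\lambda r-o(1)\Big).$$
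Since $N<r/\lambda$, the subspace $U_0$ is a local minimizer. ∎
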